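# The Price of a Missing Anchor: Subsidizing Stability under Complementarities and Preference Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwase, Rastegari, Stein, and Gerding showed that a many-to-one market with complementarities has a stable matching if the workers' preferences follow a common ranking (Transitive Alignment) and every firm has an anchor worker. We ask how much money replaces a missing anchor. A planner chooses a matching and pays the firms just enough that none wants to block it.

Suppose Transitive Alignment holds and at most $n$ firms lack an anchor. We prove that the worst-case payment, in units of the maximum total firm utility, is exactly

$$\min_{k\in\{1,2,\dots\}}\left(\frac{n+1}{k}+\frac{k-3}{2}\right)=\sqrt{2n}-\frac32+o(1).$$

A greedy algorithm with reserve utilities achieves this bound. Without Transitive Alignment, the worst case for $N$ firms is $N-1$, even if every firm has an anchor.

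Under Transitive Alignment, small coalitions lower the exponent in $N$. With at most two workers per coalition, the worst case is $N^{1/3}$ up to a factor $O(\log^{1/3}N)$. For each fixed size limit $r\ge3$, the exponent lies between $(r-1)/(2r-1)$ and $r/(2r+1)$.

## 1 Introduction

A vehicle needs every slot along its route, and a project needs every member of its team. Assignment problems of this kind are many-to-one matching problems in which *firms* hire coalitions of complementary *workers*. Unlike the markets of Gale and Shapley (1962), they may have no stable matching. Known remedies include passing to large markets (Che, Kim, and Kojima 2019), adjusting capacities (Nguyen and Vohra 2018), restricting how coalitions overlap (Huang 2022), and aligning the preferences of all agents (Pycia 2012).

Iwase et al. (2026) align only the workers and leave the firms' utilities arbitrary. Their existence theorem has two hypotheses. *Transitive Alignment* (TA) says that one ranking of all allocations is consistent with every worker's preferences. The *anchor condition* says that each firm has a worker who belongs to all of its feasible coalitions.

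The second hypothesis is easily lost. A vehicle that may choose its departure slot can have two disjoint routes, and a firm can have two disjoint teams. Iwase et al. observe that a dummy anchor can always be added. The dummy, however, can veto moves that every real participant wants, so the resulting matching need not be stable in the original market. A planner who cannot impose this veto can instead pay firms to stay. How large must the payment be?

The closest earlier work is the *cost of stability* of Bachrach et al. (2009, 2018), from which we take the idea of an external payment conditional on not deviating. For superadditive games with transferable utility and $p$ players, they prove an asymptotically tight bound of $\sqrt p-1$ times the value of the grand coalition. That bound counts all players and relies on transfers within coalitions. In our setting there are no such transfers, only firms are paid, and the number of workers is unrestricted. Related notions for markets in which agents match in pairs include switching costs (Anshelevich, Das, and Naamad 2013) and stabilizing subsidies (Jagadeesan et al. 2021). To our knowledge, the subsidy needed when only one side is aligned has not been studied.

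In this paper we determine its worst case exactly, for every number of firms without an anchor. The formula begins with the two facts established by Iwase et al. Its value at $n=0$ is their existence theorem, and their counterexample turns out to be extremal at $n=1$.

**Contributions.** All subsidies below are measured relative to the maximum total firm utility.

- Under TA, we determine the exact worst-case subsidy when at most $n$ firms lack an anchor (Theorem 1). The bound holds for any number of workers, coalitions, and anchored firms.
- We achieve it in polynomial time when the feasible coalitions are listed explicitly (Theorem 2 and Proposition 1).
- We show that anchors cannot play the role of TA. With anchors and pairwise alignment among workers, the worst case for $N$ firms is $N-1$ (Example 2).
- Under TA with coalitions of at most two workers, we show that the worst case for $N$ firms is between $\Omega(N^{1/3})$ and $O((N\log N)^{1/3})$ (Theorem 4).
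- Under TA with coalitions of at most $r$ workers, for fixed $r\ge3$, we show that the exponent is between $(r-1)/(2r-1)$ and $r/(2r+1)$ (Theorem 4). We do not close this gap.

## 2 Model

We use the model of Iwase et al. (2026) and interpret firm utilities as money.

### 2.1 Agents, Coalitions, and Utilities

There is a set $\mathcal F$ of $N$ firms and a finite set $\mathcal W$ of workers. Firm $f$ has a family $\mathcal C_f$ of nonempty subsets of $\mathcal W$, its feasible *coalitions*. An *allocation* is a pair $x=(f,C)$ with $C\in\mathcal C_f$. It gives utility $U(x)=U_f(C)>0$ to the firm and $V_w(x)>0$ to each $w\in C$. The set $\mathcal A$ of allocations is assumed to be nonempty.

A *matching* $\mu$ is a set of allocations with distinct firms and disjoint coalitions. Unmatched agents receive $0$. We write $u_f(\mu)$ for the utility of firm $f$, and set

$$\mathrm{OPT}=\max_\mu\sum_{f\in\mathcal F}u_f(\mu).$$

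In particular, $U(x)\le\mathrm{OPT}$ for every allocation $x$.

### 2.2 Stability and Subsidies

An allocation $(f,C)$ is *open* under $\mu$ if every worker in $C$ strictly prefers it to their position in $\mu$. It is a *blocking pair* if, in addition, $U_f(C)>u_f(\mu)$. A matching without blocking pairs is *stable*.

**Definition 1 (Subsidy and price).** Let $b_f(\mu)$ be the largest utility of an open allocation of $f$, or $0$ if there is none. The *subsidy* of $f$ and the total subsidy are

$$s_f(\mu)=\max\{0,\ b_f(\mu)-u_f(\mu)\},\qquad S(\mu)=\sum_{f\in\mathcal F}s_f(\mu).$$

The *price* of an instance is $\min_\mu S(\mu)/\mathrm{OPT}$.

Thus $s_f(\mu)$ is the least payment, forfeited upon deviation, that removes all blocking pairs of $f$. Unmatched firms may also need to be paid. The price is zero exactly when a stable matching exists. The planner may choose any matching, including one that does not attain $\mathrm{OPT}$.

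### 2.3 Anchors, Transitive Alignment, and the Price

**Definition 2 (Anchor).** A firm $f$ is *anchored* if some worker belongs to every coalition in $\mathcal C_f$. Otherwise it is *anchorless*.

**Definition 3 (Transitive Alignment).** An instance satisfies TA if there is a weak order $\succeq_\chi$ on $\mathcal A$, called a *metaranking*, such that

$$V_w(x)\ge V_w(y)\iff x\succeq_\chi y$$

whenever the worker $w$ belongs to both $x$ and $y$.

Every weak order on $\mathcal A$ is the metaranking of some worker utilities. When constructing TA instances, we therefore specify only the order.

The next two examples drop one condition each. The first is Example 1 of Iwase et al. (2026).

**Example 1 (TA holds, one anchor is missing).** Firm $A$ has the coalition $\{a,c\}$, with utility $1$. Firm $B$ has $\{a\}$, with utility $2$, and $\{b,c\}$, with utility $1$. The metaranking is

$$(B,\{b,c\})\succ_\chi(A,\{a,c\})\succ_\chi(B,\{a\}).$$

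A matching contains at most one allocation, so $\mathrm{OPT}=2$. If it contains the first allocation in this list, the third is open. If it contains the second or the third, the preceding one is open. Each case requires a subsidy of $1$, and the empty matching requires $3$. The price is $1/2$.

**Example 2 (All firms anchored, TA fails).** Each firm $f$ has three allocations $x_{f,i}$, $i\in\mathbb Z_3$, of utility $1$. They share an anchor who belongs to no other allocation. For every two allocations of different firms, add a worker who belongs to exactly those two. The worker shared by $x_{f,i}$ and $x_{g,i+1}$ prefers $x_{g,i+1}$. The remaining preferences are arbitrary.

Any two allocations share exactly one worker. Hence $\mathrm{OPT}=1$, and no two workers disagree about a pair of allocations, so the workers are pairwise aligned in the sense of Pycia (2012). If the matching is $\{x_{f,i}\}$, then $x_{g,i+1}$ is open for every $g\ne f$. The empty matching costs $N$. The price is therefore at least $N-1$.

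No instance has a larger price, since the planner can give one firm its favorite allocation and pay $\mathrm{OPT}$ to each of the others.

Under TA the growth is much slower. Define

$$P(n)=\min_{k\in\{1,2,\dots\}}\left(\frac{n+1}{k}+\frac{k-3}{2}\right).$$

**Theorem 1 (Price of missing anchors).** *For every $n\ge0$, the supremum of the price over TA instances with at most $n$ anchorless firms is $P(n)$. For $n\ge2$, the supremum is the same over TA instances with exactly $n$ firms in total.*

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 9 | 14 |
|---|---|---|---|---|---|---|---|---|
| $P(n)$ | 0 | 1/2 | 1 | 4/3 | 5/3 | 2 | 3 | 4 |

The expression defining $P(n)$ equals $k_0-\frac32+\frac{(k-k_0)^2}{2k}$, where $k_0=\sqrt{2(n+1)}$. Hence $P(n)=\sqrt{2n}-\frac32+O(n^{-1/2})$.

The upper bound in Theorem 1 is Theorem 2 below. The lower bound is trivial for $n=0$, is Example 1 for $n=1$, and is Theorem 3 for $n\ge2$.

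## 3 Algorithm

### 3.1 Greedy Matching with Reserves

Selecting coalitions greedily along a common ranking is the classical way to find a stable outcome when all agents are aligned (Farrell and Scotchmer 1988; see also Caskurlu and Kizilkaya 2024). We add a *reserve* $\theta_f$ for each firm, and match the firm only if it earns more than its reserve.

Fix a linear order on $\mathcal A$ that lists allocations from best to worst under $\succeq_\chi$, with ties broken arbitrarily. We call it the *scan order*.

**Algorithm 1: Greedy Matching with Reserves (GMR)**

```text
Input: a reserve θ_f ≥ 0 for each firm f
1: μ ← ∅
2: for each allocation (f,C) in scan order do
3:     if U_f(C) > θ_f and all agents in {f} ∪ C are unmatched then
4:         μ ← μ ∪ {(f,C)}                      ▷ Accept
5: return μ
```

An allocation is *exposed* if all its workers are unemployed when it is scanned, but it is not accepted.

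**Lemma 1.** *Under TA, every allocation that is open under the output of GMR is exposed. If $(f,C)$ is exposed and $U_f(C)>\theta_f$, then $f$ was matched before $(f,C)$ was scanned.*

*Proof.* An accepted allocation is not open. Suppose a worker $w$ of $y$ is already employed in $x$ when $y$ is scanned. Then $x\succeq_\chi y$, so $V_w(x)\ge V_w(y)$. Since $x$ is never removed, $y$ is not open. The second assertion follows from line 3. ∎

### 3.2 Subsidy Guarantee and Optimality

A high reserve makes unmatched firms expensive. A low reserve allows many firms to be matched, each of which may then want a better team. The following function records both costs when $\mathrm{OPT}=1$, the reserve is $t$, and $\ell$ of the $n$ anchorless firms are matched:

$$B_\ell(t)=\sum_{j=1}^{\ell}(1-jt)+(n-\ell)t.\tag{1}$$

**Theorem 2 (Guarantee).** *Suppose TA holds and at most $n$ firms are anchorless. For an integer $k\ge1$, run GMR with reserve $0$ for anchored firms and $\mathrm{OPT}/k$ for anchorless firms. Then anchored firms need no subsidy, and*

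$$S(\mu)\le\left(\frac{n+1}{k}+\frac{k-3}{2}\right)\mathrm{OPT}.$$

*Proof.* Normalize $\mathrm{OPT}=1$. Suppose an anchored firm had an open allocation $y$. By Lemma 1, $y$ is exposed and the firm was already matched when $y$ was scanned. But then its anchor, who belongs to $y$, was employed, a contradiction.

Let $x_1,\dots,x_\ell$ be the accepted allocations of anchorless firms, in scan order. Each has utility greater than $1/k$, so $\ell\le k-1$. By Lemma 1, an unmatched anchorless firm needs at most $1/k$.

Suppose the firm of $x_j$ has an open allocation $y$ with $U(y)>U(x_j)$. By Lemma 1, $y$ was scanned after $x_j$, and its workers were then unemployed. Hence $\{x_1,\dots,x_{j-1},y\}$ is a matching, and

$$U(y)-U(x_j)\le1-\sum_{i=1}^{j}U(x_i)\le1-\frac jk.$$

Summing over firms gives $S(\mu)\le B_\ell(1/k)$. For $1\le j\le k-1$, we have $B_j(1/k)-B_{j-1}(1/k)=1-(j+1)/k\ge0$. Therefore

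$$S(\mu)\le B_{k-1}(1/k)=\frac{n+1}{k}+\frac{k-3}{2}.\qquad∎$$

This rule considers very few matchings. Nevertheless, no other rule has a better worst-case guarantee.

**Theorem 3 (Optimality).** *For every $n\ge2$ and $\varepsilon>0$, there is a TA instance with $n$ firms and $\mathrm{OPT}=1$ in which every matching has $S(\mu)\ge P(n)-\varepsilon$.*

*Proof sketch.* The allocations are the nodes of a tree. A path from the root distributes at most one unit of utility among distinct firms, and the workers force every matching to lie on one path.

Consider the initial part of the path that is matched without gaps. Each firm on it has an open allocation that takes all the utility left by its predecessors. Among siblings, the workers prefer those that give the firm less. Consequently, every other firm has an open allocation that slightly undercuts the largest utility on that part. These two effects reproduce the two terms of (1). The complete proof is in Appendix A. ∎

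### 3.3 Computational Complexity

Computing $\mathrm{OPT}$ includes weighted set packing, but the algorithm does not need its value.

**Proposition 1.** *Given a TA instance with explicitly listed allocations and $n$ anchorless firms, a matching with $S(\mu)\le P(n)\,\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* If no metaranking is supplied, draw an arc from $x$ to $y$ whenever a common worker strictly prefers $x$. TA makes this digraph acyclic. Any topological order can serve as the scan order, because Lemma 1 uses only that each worker's utility is nonincreasing along the scan.

Give anchored firms reserve $0$ and anchorless firms a common reserve $t$. The output depends on $t$ only through $\{x:U(x)>t\}$. Trying all $t\in\{0\}\cup\{U(x):x\in\mathcal A\}$ therefore produces every matching considered in Theorem 2. Compute their subsidies and return the cheapest. ∎

## 4 Coalitions of Bounded Size

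The instances of Theorem 3 have very many allocations and very large coalitions. We now limit the coalition size. Let $P_r(N)$ be the supremum of the price over TA instances with $N$ firms in total and at most $r$ workers in each coalition. By Gale and Shapley (1962), $P_1(N)=0$.

**Theorem 4 (Bounded coalitions).** *For every fixed $r\ge2$,*

$$\Omega\!\left(N^{\frac{r-1}{2r-1}}\right)\le P_r(N)\le O\!\left((N^r\log N)^{\frac1{2r+1}}\right),$$

*with constants depending on $r$. Moreover, $P_2(N)=O((N\log N)^{1/3})$. The upper bounds are achieved in expectation by GMR with independent random reserves.*

Both general exponents are $\frac12-\frac1{4r}+O(r^{-2})$. Thus every fixed coalition size gives a polynomial saving over $\sqrt N$, and the saving in the exponent vanishes as $r$ grows. The lower bound is proved in Appendix E.

### 4.1 Random Reserves

Normalize $\mathrm{OPT}=1$. Fix integers $1\le K<M$ and a probability $0<q\le1/2$. Let

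$$\Theta=\{2^j/M:\ j=0,1,\dots,\ \ 2^j/M<1/K\},\qquad L=|\Theta|\le\lceil\log_2M\rceil.$$

Each firm is independently *active* with probability $q$. An active firm draws its reserve uniformly from $\Theta$, and an inactive firm has reserve $1/K$.

An allocation is *high* if its utility exceeds $1/K$, and *low* otherwise. We use the following facts repeatedly.

- GMR accepts fewer than $M$ allocations, of which fewer than $K$ are high.
- Only active firms can hold low allocations.
- Every high allocation has utility above its firm's reserve.

Let $X$ be the set of firms that hold a low allocation and have an exposed high allocation. The remaining firms are handled by the next lemma, proved in Appendix B.

**Lemma 2.** $\displaystyle \mathbb E\sum_{f\notin X}s_f(\mu)\le K+\frac MK+\frac NM+\frac{2L}{q}.$

### 4.2 Firms with Much Better Alternatives

If $X$ is large, the scan repeatedly reaches high allocations whose workers are free and whose firms belong to the small random active set. We show that this is unlikely. The method is an encoding argument in the style of Razborov's (1995) proof of the switching lemma and of Alweiss et al. (2021).

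**Lemma 3.** *If every coalition has at most $r$ workers, then*

$$\Pr(|X|\ge K)\le\left(8q\left(\frac{e(r+2)M}{K}\right)^{r}\right)^{K}.$$

*Proof sketch.* Hide $K$ firms of $X$ by declaring them inactive. A decoder replays the scan and is corrected whenever it tries to use a worker held by a hidden firm. At most $rK$ such corrections are needed. The decoder then finds the hidden firms at their exposed high allocations. This describes $K$ active firms too cheaply. The complete proof is in Appendix C. ∎

For pairs, the decoder need not replay the whole scan. For a worker $w$, let $X_w$ consist of the firms in $X$ that have an exposed high allocation containing $w$. The next lemma is proved in Appendix D.

**Lemma 4.** *If every coalition has at most two workers and $m$ is an integer with $K\le m\le M$, then for every worker $w$,*

$$\Pr(|X_w|\ge m)\le(4M+1)^K\left(\frac{4eMq}{m}\right)^m.$$

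*Proof of the upper bounds in Theorem 4.* We may assume that $N$ is large, so that the parameters below lie in the required ranges.

For general $r$, choose

$$K=\left\lceil(N^r\log N)^{1/(2r+1)}\right\rceil,\qquad M=\lceil N/K\rceil,\qquad q=\frac1{32}\left(\frac K{e(r+2)M}\right)^r.$$

Lemma 3 gives $\mathbb E|X|\le K+M4^{-K}=O(K)$, and each firm needs a subsidy of at most $1$. In Lemma 2, $N/M\le K$. Also $M/K=O(N/K^2)=O(K)$, because $K\ge N^{1/3}$. Finally, $L/q=O(N^r\log N/K^{2r})=O(K)$. Hence $\mathbb E S(\mu)=O(K)$.

For $r=2$, choose instead

$$M=\left\lceil(N^2/\log N)^{1/3}\right\rceil,\qquad K=\left\lceil(N/\log^2N)^{1/3}\right\rceil,$$

$$m=\lceil(K+1)\log_2(4M+1)\rceil,\qquad q=\frac m{8eM}.$$

Lemma 4 gives $\Pr(|X_w|\ge m)\le1/(4M+1)$. Since $|X_w|\le M$, we have $\mathbb E|X_w|\le m+1$.

To sum over workers, build an auxiliary matching by scanning allocations in decreasing order of $U$ and accepting whenever all their agents are free. Let $p_i$ be the value of $U$ on the auxiliary allocation containing agent $i$, or $0$ if there is none. These numbers do not depend on the reserves, and

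$$\sum_{f\in\mathcal F}p_f\le1,\qquad\sum_{w\in\mathcal W}p_w\le2.$$

Every allocation $(f,C)$ satisfies $U_f(C)\le p_i$ for some $i\in\{f\}\cup C$.

For $f\in X$, the most valuable exposed allocation of $f$ is high, and its utility bounds $s_f(\mu)$ by Lemma 1. Thus $s_f(\mu)\le p_f+\sum_{w:\,f\in X_w}p_w$, and

$$\mathbb E\sum_{f\in X}s_f(\mu)\le1+\sum_wp_w\,\mathbb E|X_w|\le2m+3.$$

This quantity and all four terms in Lemma 2 are $O((N\log N)^{1/3})$. ∎

**Remark 1.** Theorem 4 has to count all firms. If anchored firms are not counted, coalitions of size two already force a price of $\Omega(\sqrt n)$ with $n$ anchorless firms (Appendix E).

## Conclusion

We measured the anchor condition by the subsidy needed to do without it. Under TA, the worst-case subsidy with $n$ anchorless firms is exactly $P(n)=\sqrt{2n}-\frac32+o(1)$ times the maximum total firm utility, and one common reserve for those firms achieves it. Bounding the coalition size lowers the exponent in the total number of firms, to $1/3$ for pairs.

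Two questions remain open. The first is the exact exponent for each $r\ge3$. The second is whether the logarithmic factor for $r=2$ is necessary.

## Appendix A: Proof of Theorem 3

The construction places all histories of an adaptive adversary in one instance. This device is known from graph coloring; see Krawczyk and Walczak (2017).

Choose the integer $k$ with

$$\frac{k(k-1)}2\le n<\frac{k(k+1)}2.$$

Since $n\ge2$, we have $2\le k\le n$. Put $\beta=(n+1)/k+(k-3)/2$, so that $\beta\ge P(n)$. The function $B_\ell$ of (1) is affine, with slope $n+1-(\ell+1)(\ell+2)/2$. Hence

$$B_{k-2}\text{ is increasing},\qquad B_{k-1}\text{ is nonincreasing},\qquad B_{k-2}(1/k)=B_{k-1}(1/k)=\beta.\tag{2}$$

Let $\delta\le\varepsilon/n$ be the reciprocal of a positive integer. We construct an instance in which every matching satisfies $S(\mu)+n\delta\ge\beta$.

**(i) The instance.** A *history* is a sequence $((f_1,v_1),\dots,(f_\ell,v_\ell))$ of length $0\le\ell\le k-1$ such that:

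- the firms $f_j$ are distinct;
- the values $v_j$ are positive multiples of $\delta$ with sum at most $1$;
- if $\ell=k-1$, then $v_1,\dots,v_{k-2}\le1/k$.

Every prefix of a history is a history. Each nonempty history is an allocation of its last firm $f_\ell$, with utility $v_\ell$.

Give each allocation a private worker. For every two allocations that have different last firms and of which neither is a prefix of the other, add a worker belonging to exactly those two. The metaranking prefers shorter histories. Among histories of equal length it prefers a smaller last value, with remaining ties broken arbitrarily.

Of any two allocations in a matching, one is a prefix of the other. So a matching consists of prefixes of a single history, and its total utility is at most $1$. The history $((f,1))$ shows that $\mathrm{OPT}=1$.

**(ii) Open allocations.** Fix a matching $\mu$. Let $h=((f_1,v_1),\dots,(f_\ell,v_\ell))$ be the longest history all of whose nonempty prefixes belong to $\mu$. It may be empty. Write $h_j$ for its prefix of length $j$, and set

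$$\rho_j=1-\sum_{i\le j}v_i,\qquad\tau=\max\{0,v_1,\dots,v_\ell\}.$$

Every member of $\mu$ other than $h_1,\dots,h_\ell$ extends $h$ by at least two entries. Call the $n-\ell$ firms that do not occur in $h$ *outsiders*. Together they earn at most $\rho_\ell$. They earn nothing if $h$ has no extension.

Let $z\notin\mu$ be a history obtained by appending $(g,v)$ to $h_{j-1}$, where $1\le j\le\ell+1$. Shorter members of $\mu$ are prefixes of $z$ and share no worker with it. Longer members rank below $z$. The only possible member of the same length is $h_j$, when $j\le\ell$. Consequently, $z$ is open in each of these situations:

- $j=\ell+1$;
- $j\le\ell$ and $g=f_j$, since then $z$ and $h_j$ share no worker;
- $j\le\ell$ and $v<v_j$, since then $z$ ranks above $h_j$.

We apply this observation three times. First, append $(f_j,\rho_{j-1})$ to $h_{j-1}$. This gives

$$s_{f_j}(\mu)\ge\rho_j\qquad(1\le j\le\ell),\tag{3}$$

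where the case $\rho_j=0$ is trivial.

Second, for an outsider $g$, append $(g,\tau-\delta)$ to $h_{j-1}$, where $v_j=\tau$. This gives

$$b_g(\mu)\ge\tau-\delta,\tag{4}$$

where the case $\tau\le\delta$ is trivial.

Third, suppose that $\ell\le k-3$, or that $\ell=k-2$ and $\tau\le1/k$. Appending $(g,\rho_\ell)$ to $h$ gives

$$b_g(\mu)\ge\rho_\ell\tag{5}$$

for every outsider $g$, where the case $\rho_\ell=0$ is trivial.

**(iii) The total subsidy.** There are four cases.

*Case 1: $\ell=k-2$ and $\tau>1/k$.* The history $h$ has no extension. By (3), (4), and (2),

$$S(\mu)+n\delta\ge\sum_{j=1}^{\ell}\rho_j+(n-\ell)\tau\ge B_{k-2}(\tau)\ge\beta.$$

*Case 2: $\ell=k-1$.* Again $h$ has no extension. Put $\sigma=\max\{0,v_1,\dots,v_{k-2}\}$. Then $\sigma\le1/k$, $\sigma\le\tau$, and $\rho_{k-1}\ge1-(k-2)\sigma-\tau$. Using (3), (4), and $n\ge k$,

$$S(\mu)+n\delta\ge\sum_{j=1}^{k-2}(1-j\sigma)+1-(k-2)\sigma+(n-k)\tau\ge B_{k-1}(\sigma)\ge\beta.$$

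*Case 3: $\ell=k-2$ and $\tau\le1/k$.* Here $\rho_\ell\ge2/k$. By (5), the outsiders together need at least $(n-\ell-1)\rho_\ell$. Since $2(n-k+1)\ge n-k+2$,

$$S(\mu)\ge\sum_{j=1}^{k-2}\left(1-\frac jk\right)+\frac{2(n-k+1)}k\ge B_{k-2}(1/k)=\beta.$$

*Case 4: $\ell\le k-3$.* Put $t=\max\{\tau,\rho_\ell\}$. Since $v_1+\dots+v_\ell+\rho_\ell=1$, we have $t\ge1/(\ell+1)$. The outsiders together earn at most $t$, so (3)–(5) give

$$S(\mu)+n\delta\ge B_\ell(t)-t.$$

The right side has slope $n-(\ell+1)(\ell+2)/2\ge0$ in $t$. It is therefore at least its value at $t=1/(\ell+1)$, which is

$$\frac nc+\frac{c-3}2,\qquad\text{where }c=\ell+1\le k-2.$$

This expression is nonincreasing for $1\le c\le k-2$, because $(k-2)^2\le2n$. At $c=k-2$ it exceeds $\beta$ by

$$\frac{2n-(k+1)(k-2)}{k(k-2)}>0.$$

In all cases, $S(\mu)\ge\beta-n\delta\ge P(n)-\varepsilon$. ∎

## Appendix B: Proof of Lemma 2

Fewer than $K$ firms hold high allocations, and each needs at most $1$. Fewer than $M$ firms hold low allocations. By Lemma 1, those outside $X$ have no open high allocation, so each needs at most $1/K$. It remains to treat unmatched firms.

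Fix a firm $f$ and condition on the reserves of all other firms. Consider the scan in which every allocation of $f$ is skipped. Let $b$ be the largest utility of an allocation of $f$ whose workers are all unemployed at its turn in this scan, or $0$ if there is none. The number $b$ does not depend on $\theta_f$.

The actual scan agrees with this one until $f$ is matched. If $\theta_f<b$, then $f$ is matched and earns more than $\theta_f$. If $\theta_f\ge b$, then $f$ remains unmatched, and $s_f(\mu)\le b$ by Lemma 1.

If $b>1/K$, the firm is always matched. If $b\le1/M$, it needs at most $1/M$ when unmatched. Otherwise, the largest $\theta\in\Theta$ below $b$ satisfies $\theta\ge b/2$. The firm draws this reserve with probability $q/L$, so its conditional expected utility is at least $qb/(2L)$.

Combining the cases and removing the conditioning,

$$\mathbb E\bigl[s_f(\mu)\,\mathbf 1\{f\text{ is unmatched}\}\bigr]\le\frac1M+\frac{2L}q\,\mathbb E\,u_f(\mu).$$

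Sum over $f$ and use $\sum_fu_f(\mu)\le1$. ∎

## Appendix C: Proof of Lemma 3

Fix orders on the firms and on the workers. Let $\theta$ be a reserve vector for which $|X|\ge K$, and let $J$ consist of the first $K$ firms of $X$. These firms are active. Obtain $\theta'$ from $\theta$ by raising their reserves to $1/K$. Below, "the run" means GMR with reserves $\theta$.

**(i) The decoder.** The decoder knows the instance and $\theta'$, but not $J$. It reads the allocations in scan order and keeps a set of marked agents, initially empty. It *queries* $(f,C)$ if $U_f(C)>\theta'_f$ and no agent of $\{f\}\cup C$ is marked. Each query receives one answer:

- **Accept**, if the run accepts $(f,C)$. The decoder marks $f$ and all of $C$.
- **Worker $i$**, if some worker of $C$ is already employed in the run, and the first such worker is the $i$-th member of $C$. The decoder marks that worker.
- **Firm**, otherwise. The decoder marks $f$ and outputs $f$.

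In the last case $f$ is already matched in the run. Indeed, the workers are free and $U_f(C)>\theta'_f\ge\theta_f$, yet the allocation is not accepted.

**(ii) The decoder outputs exactly $J$.** By construction, every marked agent is matched in the run at that moment. Hence every allocation that the run accepts for a firm outside $J$ is queried, and its agents become marked. An allocation accepted for a firm in $J$ is low, so it is not queried.

It follows that a matched but unmarked agent is a firm of $J$ or one of its workers. Thus there are at most $rK$ Worker answers, and every Firm answer concerns a firm of $J$. Since those firms have $\theta'_f=1/K$, Firm answers occur only at high allocations.

Conversely, let $f\in J$, and let $y$ be an exposed high allocation of $f$. When $y$ is reached, its workers are unemployed and hence unmarked. If $f$ is marked, it has already been output. Otherwise $y$ is queried and receives the answer Firm.

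**(iii) Counting.** There are at most $M$ Accept answers, at most $rK$ Worker answers, and exactly $K$ Firm answers. So there are at most $T=(r+2)M$ queries.

The Worker answers are described by at most $rK$ pairs, each consisting of a query number in $\{1,\dots,T\}$ and an index in $\{1,\dots,r\}$. The number of possibilities is at most

$$\sum_{j\le rK}\binom{rT}{j}\le\left(\frac{eT}K\right)^{rK}.$$

Every other query at a low allocation receives Accept. At most $2K$ other queries are at high allocations, so their answers are described by a binary string padded to length $2K$. Hence, for each $\theta'$, at most $\bigl(4(eT/K)^r\bigr)^K$ sets $J$ can arise.

Given $\theta'$ and $J$, the reserve vectors that agree with $\theta'$ outside $J$ and are active on $J$ have total probability

$$\Pr(\theta')\left(\frac q{1-q}\right)^K\le\Pr(\theta')\,(2q)^K.$$

Summing over $J$ and $\theta'$ gives $\Pr(|X|\ge K)\le\bigl(8q(eT/K)^r\bigr)^K$. ∎

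## Appendix D: Proof of Lemma 4

List the high allocations containing $w$ in scan order. This list does not depend on the reserves. Each entry contains at most one worker besides $w$, which we call its *partner*.

Consider a run with $|X_w|\ge m$, and let $y^*$ be the last exposed entry. Worker $w$ is still unemployed after $y^*$ is scanned, so no entry up to $y^*$ is accepted. Therefore, at the turn of any such entry, either its partner is employed, or it is exposed and its firm is already matched.

A decoder reads the list without knowing any reserves. Initially no agent is marked. It queries an entry if neither its firm nor its partner is marked, and receives one answer:

- **Worker**, if the partner is employed in the run. The decoder marks the partner.
- **High**, if the entry is exposed and its firm holds a high allocation. The decoder marks the firm.
- **Low**, if the entry is exposed and its firm holds a low allocation. The decoder marks and outputs the firm.

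The output firms are distinct and active. Every firm of $X_w$ is output by the time $y^*$ has been read. Indeed, at its exposed entry the partner, if any, is unemployed and hence unmarked. So that entry is queried unless the firm has already been output.

Stop at the $m$-th Low answer. There have been at most $2M$ Worker answers and at most $K$ High answers, hence at most $2M+K+m\le4M$ queries. The positions of the High and Low answers determine the output. Consequently, the output belongs to a fixed family of at most

$$(4M+1)^K\binom{4M}{m}\le(4M+1)^K\left(\frac{4eM}m\right)^m$$

sets of $m$ firms. A fixed set of $m$ firms is entirely active with probability $q^m$. The union bound completes the proof. ∎

## Appendix E: Proof of the Lower Bound in Theorem 4

The construction uses cheap coalitions to detect which firm occupies each of several sites. It identifies a firm by its coordinates in a grid, as in group testing with few tests per item (Gandikota et al. 2019).

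**(i) The instance.** For large $N$, let

$$d=\left\lfloor(N/r)^{1/(2r-1)}\right\rfloor,\qquad K=d^{\,r-1},\qquad G=(r-1)dK.$$

Write $[d]=\{1,\dots,d\}$. There is a worker $w_0$, and a worker $w_i$ for each *site* $i\in[K]$. For each $i\in[K]$, $c\in[r-1]$, and $\alpha\in[d]$, there are two further workers $g_{i,c,\alpha}$ and $g'_{i,c,\alpha}$. We call this pair a *gate*. There are $G$ gates.

For each site $i$ and each $\lambda\in[d]^{r-1}$, a *special* firm $f_{i,\lambda}$ has two allocations:

| Allocation | Coalition | Utility |
|---|---|---|
| $x_{i,\lambda}$ | $\{w_i\}\cup\{g_{i,c,\lambda_c}:c\in[r-1]\}$ | $1/K$ |
| $y_{i,\lambda}$ | $\{w_0\}\cup\{g'_{i,c,\lambda_c}:c\in[r-1]\}$ | $1$ |

The other $N-K^2$ firms are *ordinary*. Each can hire any one gate, with utility $1/G$. There are at least $KG$ ordinary firms, because $K^2+KG\le rd^{\,2r-1}\le N$.

The metaranking places all $x$-allocations first, then all gate allocations, and then all $y$-allocations. Every coalition has at most $r$ workers. A matching contains at most one $x$-allocation per site, at most $G$ gates, and at most one $y$-allocation. Hence $\mathrm{OPT}\le3$.

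**(ii) Every matching has $S(\mu)\ge K-1$.** Suppose first that some $g_{i,c,\alpha}$ is unemployed. Then $g'_{i,c,\alpha}$ is unemployed or belongs to a $y$-allocation. This gate is therefore open for every ordinary firm. At most $G$ ordinary firms are matched, so

$$S(\mu)\ge\frac{KG-G}G=K-1.$$

Suppose now that every $g_{i,c,\alpha}$ is employed. We claim that $\mu$ contains no $y$-allocation. If $y_{i,\lambda}\in\mu$, none of the gates indexed by $(i,c,\lambda_c)$ is hired. Each $g_{i,c,\lambda_c}$ must then belong to the unique $x$-allocation of $\mu$ at site $i$. That allocation has coordinates $\lambda$, so $f_{i,\lambda}$ would hold two allocations, which is impossible.

Consider a site $i$. If $x_{i,\lambda}\in\mu$, then the gates indexed by $(i,c,\lambda_c)$ are not hired. All workers of $y_{i,\lambda}$ are therefore unemployed, and $f_{i,\lambda}$ needs $1-1/K$.

If instead the site has no $x$-allocation in $\mu$, then its $K$ special firms are unmatched. Their $x$-allocations are open, since $w_i$ is unemployed and their other workers are employed in gates. Together these firms need at least $1$.

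Summing over sites gives $S(\mu)\ge K-1$. The price is at least

$$\frac{K-1}3=\Omega\!\left(N^{(r-1)/(2r-1)}\right).\qquad∎$$

**(iii) Proof of Remark 1.** Take $r=2$ and $d=K=\lfloor\sqrt n\rfloor$. Replace the ordinary firms by $KG$ firms for each gate, each able to hire only that gate, with utility $1/G$. These firms are anchored, so only $K^2\le n$ firms are anchorless. We still have $\mathrm{OPT}\le3$. An unemployed $g_{i,c,\alpha}$ now forces a subsidy of at least $K$, and the rest of (ii) is unchanged. The price is at least $(\lfloor\sqrt n\rfloor-1)/3$. ∎
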